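\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\cspan}{\overline{\rm span}}
\newcommand{\mT}{{\mathbb T}}
\newcommand{\mZ}{{\mathbb Z}}
\newcommand{\cJ}{{\mathcal J}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A short proof of the characterization of\\
backward deterministic rank-one processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The aim of this note is to give a short proof of a theorem of Chen,
Karlsson and Georgiou. Let a scalar white noise drive two non-zero
filters $g,h\in H_2$. The resulting bivariate process is determined by
its future if and only if the futures of its two components have a
dense sum in $L_2$, and this happens if and only if
$g\bar h/(\bar g h)$ is not a quotient of inner functions. Our proof
examines a single vector orthogonal to the future. It uses the
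inner-outer factorization and no classification of invariant
subspaces, and it extends to any finite number of non-zero filters. We
also show that the sum of the two futures is never all of $L_2$, so
that the equality in the original statement must be read as density.
\end{abstract}

\section{Introduction}

A scalar stationary process with spectral density $\Phi$ is exactly as
predictable from its future as from its past. Indeed, Szeg\H{o}'s
expression \cite{GS} for the one-step error variance,
\[
\exp\left\{\frac{1}{2\pi}\int_{-\pi}^{\pi}\log\Phi(\theta)\,d\theta\right\},
\]
is unchanged when $\Phi(\theta)$ is replaced by $\Phi(-\theta)$. For
vector-valued processes, the corresponding formula of Wiener and
Masani \cite{WM} fixes only the determinant of the error covariance.
When this determinant is zero, the covariance can vanish in just one of
the two time-directions, cf.\ \cite[Section 4.5]{LP}.

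Chen, Karlsson and Georgiou \cite[Theorem 5]{CKG} determined when this
happens for a process generated from one scalar white noise by two
causal filters $g$ and $h$: the future determines the process precisely
when $g\bar h/(\bar gh)$ is not a quotient of inner functions. Their
proof rests on the description of the shift-invariant subspaces of
$L_2$ \cite{Hel} and on the inner-outer factorization. It passes
through three lemmas \cite[Lemmas 8, 10, 11]{CKG}, which identify the
future of each component, describe inclusions between such subspaces,
and analyze their sum.

A second route, to which \cite{CKG} also points, starts from the
classical regularity criteria for rank-deficient spectra due to Masani
and Wiener \cite{MW} and Rozanov \cite{Roz}. In rank one these require
ratios of entries of the spectrum to be of bounded type, that is,
quotients of bounded analytic functions. To obtain the theorem in this
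way one needs the criterion itself, an argument that a reversed process
which is not regular is deterministic, and a passage from bounded type
to inner functions.

We give a direct proof in which the structure of the future is never
determined. A quotient of inner functions yields, by an explicit
formula, a vector orthogonal to the future. Conversely, any non-zero
vector orthogonal to the future yields, by another explicit formula,
the two inner functions. The devices involved are classical. Reading
orthogonality as membership in $H_1$ and cancelling outer factors of
equal modulus are familiar from the work of Douglas, Shapiro and
Shields \cite{DSS} on the backward shift, whose cyclicity criterion is
the case $h=1$. Our explicit vector is a close relative of the function
$q$ in the proof of \cite[Lemma 11]{CKG}. The contribution here is the
observation that these devices, applied to both components at once,
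prove the whole theorem without intermediate results.

Section~\ref{sec:prel} sets up the estimation problem and states the
one fact about Hardy spaces that we need. Section~\ref{sec:ex}
illustrates the method on the two examples of \cite{CKG}.
Section~\ref{sec:main} contains the theorem and its complete proof. We
close with a remark on backward models. Proofs of complementary
statements are collected in the Appendix.

As for notation, $L_p$ ($p=1,2$) is the Lebesgue space of the unit
circle $\mT$ with normalized arc length, $z$ is the coordinate on
$\mT$, and $(f,g)=\int_\mT f\bar g$. The Hardy space $H_p$ consists of
the functions in $L_p$ with no Fourier coefficients of negative index.
An \emph{inner} function is a unimodular element of $H_2$; such
functions multiply $H_2$ into itself. We put
\[
\cJ=\{\varphi/\psi\,:\,\varphi,\psi\text{ inner}\}.
\]
Closed linear spans are written $\cspan$, and $X_1+X_2$ is the
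algebraic sum of two subspaces. Identities between functions hold
almost everywhere on $\mT$.

\section{Preliminaries}\label{sec:prel}

We use the inner-outer factorization in its textbook form
\cite[Theorem 17.17]{Rud}.

\begin{prop}\label{prop:io}
Let $u\in H_1$ be non-zero. Then $\log|u|\in L_1$, so that $u\neq0$
almost everywhere, and $u=u_{\rm i}u_{\rm o}$, where $u_{\rm i}$ is
inner and $u_{\rm o}$ is the boundary function of
\begin{equation}\label{eq:outer}
\exp\left\{\frac1{2\pi}\int_{-\pi}^{\pi}
\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}
\log|u(e^{i\theta})|\,d\theta\right\},\quad |\zeta|<1.
\end{equation}
\end{prop}

Let $\{w_k\}_{k\in\mZ}$ be a scalar white noise, that is, an
orthonormal sequence of zero-mean random variables. Two functions
$g=\sum_{\ell\ge0}g_\ell z^\ell$ and $h=\sum_{\ell\ge0}h_\ell z^\ell$
in $H_2$ generate the process
\begin{equation}\label{eq:SP}
x_k=\sum_{\ell=0}^\infty g_\ell w_{k-\ell},\qquad
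y_k=\sum_{\ell=0}^\infty h_\ell w_{k-\ell}.
\end{equation}
It is \emph{backward deterministic} if the best linear estimates of
$x_0$ and $y_0$ from $\{x_k,y_k\}_{k\ge1}$ have zero mean-square error.

The Kolmogorov isomorphism $w_k\mapsto z^{-k}$ maps the closed span of
the noise unitarily onto $L_2$. It sends $x_k$ to $z^{-k}g$ and $y_k$
to $z^{-k}h$, and so it sends the future of the process to
\[
M=\cspan_{k\ge1}\{z^{-k}g,\;z^{-k}h\}.
\]
Thus backward determinism means that $g,h\in M$. Finally, $(f,z^kg)$ is
the $k$th Fourier coefficient of $f\bar g\in L_1$, and likewise for
$h$. Hence, for $f\in L_2$,
\begin{equation}\label{eq:test}
f\perp M\quad\Longleftrightarrow\quad
f\bar g\in H_1\ \text{ and }\ f\bar h\in H_1 .
\end{equation}

\section{A moving-average process and a non-reversible process}\label{sec:ex}

The proof of the theorem does not depend on this section.

First take $g=1+\alpha z$ with $\alpha\ne0$, and $h=1$. The function
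$f=z$ satisfies \eqref{eq:test}, because $f\bar g=z+\bar\alpha$ and
$f\bar h=z$. Since $(f,g)=\bar\alpha\neq0$, we have $g\notin M$, and
the process is not backward deterministic.

Next take $g=\sum_{\ell\ge0}z^\ell/(1+\ell)$ and $h=1$, and let
$f\perp M$. By \eqref{eq:test}, $f=\sum_{m\ge0}f_mz^m$ lies in $H_2$.
The standard moment argument for the Hilbert matrix now applies. By the
Cauchy--Schwarz inequality $\sum_m|f_m|/(m+1)<\infty$, so the power
series $f(t)$ may be integrated termwise over $(0,1)$, and
\[
0=(f,z^{-k}g)=\sum_{m\ge0}\frac{f_m}{m+k+1}=\int_0^1t^kf(t)\,dt
\]
for all $k\ge1$. By the Weierstrass approximation theorem $tf(t)$
vanishes on $(0,1)$, whence $f=0$. Therefore $M=L_2$, and this process
is backward deterministic.

\section{Proof of the characterization}\label{sec:main}

The following is \cite[Theorem 5]{CKG}, with two points made explicit.
The functions $g,h$ must be non-zero for (c) to be defined. Also, (b)
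is printed in \cite{CKG} as an equality with $L_2$, and
Proposition~\ref{prop:sum} below shows that a closure has to be
understood there.

\begin{thm}\label{thm:main}
For non-zero $g,h\in H_2$, these statements are equivalent:
\begin{itemize}
\item[(a)] the process \eqref{eq:SP} is backward deterministic;
\item[(b)] $\cspan_{k\ge0}\{z^{-k}g\}+\cspan_{k\ge0}\{z^{-k}h\}$ is
dense in $L_2$;
\item[(c)] $g\bar h/(\bar gh)\notin\cJ$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
The sum in (b) has closure $zM$, so (b) says that $M=L_2$. In
particular, (b) implies (a).

(a)$\Rightarrow$(c). By (a), $zM\subset M$, so $z^kg\in M$ for all
$k\in\mZ$. Suppose that $g\bar h/(\bar gh)=\varphi/\psi$ with
$\varphi,\psi$ inner. The unimodular function
\begin{equation}\label{eq:f}
f=\psi g/\bar g=\varphi h/\bar h
\end{equation}
satisfies $f\bar g=\psi g$ and $f\bar h=\varphi h$, so $f\perp M$ by
\eqref{eq:test}. Then all the Fourier coefficients $(f,z^kg)$ of
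$\psi g$ vanish, contradicting $g\ne0$.

(c)$\Rightarrow$(b). If $M\ne L_2$, take a non-zero $f\perp M$. By
\eqref{eq:test}, $u=f\bar g$ and $v=f\bar h$ belong to $H_1$. They are
non-zero since $g,h\neq0$ almost everywhere. As $|gv|=|hu|$, formula
\eqref{eq:outer} gives $g_{\rm o}v_{\rm o}=h_{\rm o}u_{\rm o}$. Hence
\begin{equation}\label{eq:quot}
\frac{g\bar h}{\bar gh}=\frac{gv}{hu}
=\frac{g_{\rm i}v_{\rm i}}{h_{\rm i}u_{\rm i}}\in\cJ,
\end{equation}
and (c) fails.
\end{IEEEproof}

The criterion of \cite{DSS} was not used, and it follows by taking
$h=1$. In that case $M=H_2^\perp\oplus\cspan_{k\ge1}\{U^{*k}g\}$, where
$U^*g=(g-g_0)/z$ is the backward shift. Since $U^*$ is continuous and
onto, $M=L_2$ exactly when $g$ is cyclic for $U^*$. So a non-zero $g$
is cyclic if and only if $g/\bar g\notin\cJ$.

The case of several components \cite[Corollary 7]{CKG} needs only a
small change in \eqref{eq:f}.

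\begin{cor}\label{cor:multi}
For $n\ge2$ and non-zero $g^{(1)},\ldots,g^{(n)}\in H_2$, these
statements are equivalent:
\begin{itemize}
\item[(a)] the process generated by these $n$ filters from one scalar
white noise is backward deterministic;
\item[(b)] $\sum_{j=1}^n\cspan_{k\ge0}\{z^{-k}g^{(j)}\}$ is dense in
$L_2$;
\item[(c)] $g^{(1)}\bar g^{(j)}/(\bar g^{(1)}g^{(j)})\notin\cJ$ for at
least one $j\ge2$.
\end{itemize}
\end{cor}

\begin{IEEEproof}
This is given in part A of the Appendix.
\end{IEEEproof}

It remains to explain the word ``dense'' in (b).

\begin{prop}\label{prop:sum}
For all non-zero $g,h\in H_2$, the algebraic sum
$\cspan_{k\ge0}\{z^{-k}g\}+\cspan_{k\ge0}\{z^{-k}h\}$ is a proper
subspace of $L_2$.
\end{prop}

\begin{IEEEproof}
This is given in part B of the Appendix.
\end{IEEEproof}

The second example of Section~\ref{sec:ex} satisfies (a). Hence
Theorem~\ref{thm:main} would be false if (b) required the algebraic sum
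to equal $L_2$.

\section{Concluding remarks}

When (c) fails, the function $f$ in \eqref{eq:f} provides a backward
model of the process. Since $|f|=1$, the random variables $\tilde w_k$
that correspond to $z^{-k}f$ form a white noise. Write
$\psi g=\sum_{\ell\ge0}c_\ell z^\ell$ and
$\varphi h=\sum_{\ell\ge0}d_\ell z^\ell$. The identities
$g=f\,\overline{\psi g}$ and $h=f\,\overline{\varphi h}$ then read
\[
x_k=\sum_{\ell=0}^\infty\bar c_\ell\,\tilde w_{k+\ell},\qquad
y_k=\sum_{\ell=0}^\infty\bar d_\ell\,\tilde w_{k+\ell},
\]
so the reversed process is regular. Thus, for non-zero $g$ and $h$, the
fact that the reversed process is either regular or deterministic is a
by-product of the proof. The bounded-type condition of \cite{MW,Roz}
also appears in it, as the identity $\bar h/\bar g=v/u$ behind
\eqref{eq:quot}.

Beyond ensuring that $g,h\ne0$ almost everywhere, which is needed to
state (c), Proposition~\ref{prop:io} serves only to shorten the
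argument. Part C of the Appendix shows how to do without it.

\appendix

\subsection{Proof of Corollary \ref{cor:multi}}

Let $M$ now be the closed span of all $z^{-k}g^{(j)}$ with $k\ge1$. As
before, (b) says that $M=L_2$ and implies (a). Theorem~\ref{thm:main},
applied to the pair $g^{(1)},g^{(j)}$, shows that (c) implies (b).

If (c) fails, write the $j$th quotient as $\varphi_j/\psi_j$ with
$\varphi_j,\psi_j$ inner, and put $\psi=\psi_2\cdots\psi_n$ and
$f=\psi g^{(1)}/\bar g^{(1)}$. The functions
\[
f\bar g^{(1)}=\psi g^{(1)},\qquad
f\bar g^{(j)}=(\psi/\psi_j)\,\varphi_j\,g^{(j)}\quad(j\ge2)
\]
lie in $H_1$, so $f\perp M$. Under (a), $M$ would contain every
$z^kg^{(1)}$, $k\in\mZ$, which would force $\psi g^{(1)}=0$. Hence (a)
fails.

\subsection{Proof of Proposition \ref{prop:sum}}

The argument is a form of the well-known fact that a Hankel operator is
never bounded below. Call the two summands $X_g$ and $X_h$, and put
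$p=g/\bar g$ and $q=h/\bar h$. Both $\{z^np\}_{n\in\mZ}$ and
$\{z^nq\}_{n\in\mZ}$ are orthonormal bases of $L_2$. For $n\ge1$ and
$k\ge0$ we have $(z^np,z^{-k}g)=\int_\mT z^{n+k}g=0$, so
$z^np\perp X_g$. Likewise $z^nq\perp X_h$ for $n\geq 1$, and so
$X_h\subset\cspan_{m\le0}\{z^mq\}$. Therefore, for $a\in X_g$,
$b\in X_h$ and $n\ge1$,
\begin{equation}\label{eq:decay}
|(a+b,z^np)|=|(b,z^np)|\le\varepsilon_n\|b\|_2,
\end{equation}
where
\[
\varepsilon_n^2=\sum_{m\le0}|(z^mq,z^np)|^2=\sum_{m\le-n}|(z^mq,p)|^2 .
\]
This is the tail of a convergent series, so we can choose
$1\le n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le j^{-2}$. If the
function $\sum_{j\ge1}j^{-1}z^{n_j}p\in L_2$ were of the form $a+b$,
then \eqref{eq:decay} would give $\|b\|_2\ge j$ for every $j$, which is
impossible.

\subsection{The implication (c)$\Rightarrow$(b) without outer functions}

We use the wandering-vector argument of Helson and Lowdenslager, see
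\cite{Hel}. Let $s$ be $z$ or $\bar z$, and let $N\subset L_2$ be a
closed subspace with $sN\subsetneq N$. A unit vector $q\in N$
orthogonal to $sN$ satisfies $\int_\mT s^k|q|^2=0$ for $k\ge1$, and by
conjugation for $k\le-1$. Hence $|q|=1$.

Suppose that $M\neq L_2$. Then $M\subsetneq zM$. Otherwise $M$ would
contain every $z^kg$, and each $f\perp M$ would satisfy $f\bar g=0$,
that is, $f=0$. Taking $N=zM$ and $s=\bar z$, we obtain a unimodular
$f\perp M$. By \eqref{eq:test}, $u=f\bar g$ and $v=f\bar h$ belong to
$H_2$.

Now take $N=\cspan_{k\ge0}\{z^kg\}\subset H_2$ and $s=z$. Here
$zN\ne N$, because $\bigcap_{k\ge0}z^kH_2=\{0\}$, so $N$ contains an
inner function $q$. Multiplication by the unimodular function $u/g$ is
an isometry that sends $z^kg$ to $z^ku$, so it maps $N$ into $H_2$.
Thus $qu/g$ is inner, and $u/g\in\cJ$. In the same way $v/h\in\cJ$, and
therefore $g\bar h/(\bar gh)=(v/h)/(u/g)\in\cJ$.

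\end{document}
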